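# SHARP LIMITS FOR THE SPARSE INDEX IN HIGH DIMENSIONAL FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sparse index of a unit loading vector $\theta\in\mathbb R^p$ is the exponent $\delta$ in $\|\theta\|_1=p^\delta$. We determine exactly how much the data reveal about it. For a time series with $r$ latent factors of variance of order $\lambda=p^b$, observed at $n=p^a$ time points, we find an explicit piecewise linear function $\Phi$ with the following property. An index at most $\delta$ can be distinguished from an index at least $\delta'$ if $\delta'>\Phi(\delta)$, and cannot be if $\delta'<\Phi(\delta)$. This gives the exact limit of the minimax error for each of the $r$ indices. Consistent estimation is possible only where the $L_1$ constraint does not improve the estimation of the loadings. For weak factors, $\Phi$ depends on the number $d$ of factors denser than the one under study, and sparsity cannot be verified at all once $p\ge\lambda^2n^{1+1/(2d+1)}$.

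*Key words and phrases:* Factor strength, High dimensional time series, Minimax testing, Sparse factor model, Weak factors.

## 1. Introduction

A factor that loads on a small part of a large panel is easier to interpret than one that loads on all of it. Sparsity also allows loadings to be estimated when the dimension $p$ far exceeds the sample size $n$, see Vu and Lei (2012) and Birnbaum et al. (2013). Both benefits rest on an assumption which one would like to check against the data.

Wu, Dou and Zhang (preprint), referred to below as WDZ, bring sparsity into the autocovariance factor model of Lam et al. (2011). They give each factor its own sparse index $\delta_i$, defined by $\|\theta_i\|_1\asymp p^{\delta_i}$. The index enters their convergence rate, is an input to their algorithm, and serves as their measure of factor strength. They estimate it by plugging in the fitted loadings, and support this estimator by simulation only.

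Related exponents have a considerable literature. Chudik et al. (2011) define factor strength through the sum of the absolute loadings. Bailey et al. (2016, 2021) and Uematsu and Yamagata (2023) estimate strength when the loadings divide into a substantial group and a negligible group. Freyaldenhoven (2020) finds local factors by rotating a consistent estimate of the loading space. We know of no result that describes what can be learned about the index without such a division or such a preliminary estimate.

This paper gives that description for every polynomial relation between $p$, $n$ and the factor variance $\lambda$, and for each of the $r$ indices. There are three main findings.

1. The minimax error of the estimated index converges to an explicit constant. On the range $\delta\ge\delta_*$, this constant is zero exactly when $p^{\delta_*}$ is at least of order $p/\sqrt{n\lambda}$.
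2. A factor can be shown to be sparse at all only if $p$ is below $\lambda^2n^{1+1/(2d+1)}$, where $d$ is the number of denser factors. Thus the sparsest factor is the hardest to certify.
3. The limits are attained with unknown noise covariance and without any condition identifying the rotation. This includes the range $\lambda\ll\sqrt{p/n}$, where the loading space itself cannot be estimated.

If a single factor were observed, the problem would reduce to testing the $L_1$ norm of a Gaussian mean. The theory of that problem goes back to Ingster (see Ingster and Suslina, 2003), Lepski et al. (1999) and Cai and Low (2011). Testing one positive radius against another is studied by Canonne et al. (2022) for discrete distributions and by Kania et al. (2025) for Gaussian means. Our boundary has the same form as theirs when $d=0$ or $\lambda^2\ge p/n$, and our lower bound then uses these ideas. Otherwise the boundary has a different form.

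Two further ideas are borrowed. Estimating powers of a matrix by products over disjoint observations follows Kong and Valiant (2018). Hiding random directions in a covariance matrix while matching low spectral moments follows Verzelen and Gassiat (2018) and Kong and Valiant (2018), who study regression.

Section 2 introduces the model and the tests, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Materials.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A vector is $s$-sparse if it has at most $s$ nonzero entries. Limits are taken as $p\to\infty$, and the positive constants $c,C$ do not depend on $p$. "W.h.p." means with probability tending to one, uniformly over the model class. We write $X\prec x$ if $X\le x(\log p)^C$ w.h.p.

## 2. Models and the Estimation

### 2.1 Factor Model and Sparse Indices

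Fix $r\ge1$, $a>0$ and $0\le b\le1$, and put $n=\lfloor p^a\rfloor$ and $\lambda=p^b$. We observe
$$y_t=\Theta x_t+\epsilon_t,\qquad t=1,\dots,n,\qquad \Theta^T\Theta=I_r. \tag{2.1}$$
Let $\mathcal M$ be the column space of $\Theta$, let $P=\Theta\Theta^T$, and let $\Sigma_x(j)=E(x_{t+j}x_t^T)$. Fix a constant $K\ge K_0$, where $K_0$ is sufficiently large and depends only on $r$.

**Condition 1.** *(factor) The process $x_t$ is centered and weakly stationary, with $\|\Sigma_x(0)\|\le K\lambda$. The eigenvalues of $G=\{\Sigma_x(1)+\Sigma_x(1)^T\}/(2\lambda)$ lie in $[1/K,K]$. For $j=0,1$ and every finite set $I$ of times,*
$$E\Big\|\sum_{t\in I}\{x_{t+j}x_t^T-\Sigma_x(j)\}\Big\|_F^2\le K\lambda^2|I|.$$

**Condition 2.** *(noise) The vectors $\epsilon_t$ are independent of each other and of the factors, and $E\exp(v^T\epsilon_t)\le\exp(K\|v\|^2)$ for all $v\in\mathbb R^p$.*

Let $\mathcal P$ be the class of all such models. Condition 1 allows factors with polynomial tails and polynomial mixing rates. The noise covariance is unknown and need not be diagonal. No restriction is placed on $\Theta$.

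Since only $\mathcal M$ is identified, we define the indices through it. For $1\le m\le r$, let
$$R_m=\min_{\mathcal N\subset\mathcal M,\ \dim\mathcal N=m}\ \max_{\theta\in\mathcal N,\ \|\theta\|=1}\|\theta\|_1,\qquad \delta_m=\frac{\log R_m}{\log p}. \tag{2.2}$$
Then $0\le\delta_1\le\dots\le\delta_r\le1/2$.

These are the indices of WDZ in the sparsest rotation. Indeed, every orthonormal basis of $\mathcal M$, ordered by $L_1$ norm, satisfies $\|\theta_m\|_1\ge R_m/\sqrt m$. Conversely, choose $\theta_m$ in the $m$-th minimizing subspace, orthogonal to $\theta_1,\dots,\theta_{m-1}$. This gives an orthonormal basis with $\|\theta_m\|_1\le R_m$ for all $m$.

### 2.2 The Resolution Function

Fix $m$ and put
$$d=r-m,\qquad \sigma=(n\lambda)^{-1/2},\qquad \kappa=\frac{p}{n\lambda^2},\qquad \bar\kappa=\max(\kappa,1).$$
For $R\ge1$ define
$$h(R)=R\sigma+\min\Big\{R\sigma\bar\kappa^{d/2},\ \Big(\frac{R^2\sigma^2}{\lambda}\Big)^{1/3}\Big\}+\sqrt p\,\sigma^2\bar\kappa^d. \tag{2.3}$$
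Informally, a loading of $L_1$ norm $R$ can be mistaken for one that spreads squared length $h(R)$ evenly over the panel. The latter has $L_1$ norm about $R+\sqrt{p\,h(R)}$.

Let $\gamma_1=(a+b)/2$ and $\gamma_2=d\max(1-a-2b,0)$. Then $h(p^\delta)\asymp p^{\Lambda(\delta)}$, where
$$\Lambda(\delta)=\max\Big[\delta-\gamma_1,\ \min\Big\{\delta-\gamma_1+\frac{\gamma_2}2,\ \frac{2(\delta-\gamma_1)-b}{3}\Big\},\ \frac12-2\gamma_1+\gamma_2\Big].$$
The *resolution function* is
$$\Phi(\delta)=\min\Big[\frac12,\ \max\Big\{\delta,\ \frac{1+\Lambda(\delta)}2\Big\}\Big],\qquad 0\le\delta\le\frac12. \tag{2.4}$$
It is nondecreasing and 1-Lipschitz.

### 2.3 The Tests

We test $\delta_m\le\delta$ by estimating how close $m$ sparse orthonormal vectors can come to $\mathcal M$. Put $R=p^\delta$ and $h=h(R)$, and fix $\varepsilon>0$. The algorithms below return a statistic $T$, and **the test rejects when $T>p^{2\varepsilon}h$**.

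Split the pairs $(y_{2i-1},y_{2i})$ into disjoint groups $I_1,\dots,I_{3d+3}$, each containing $N=\lfloor n/(6d+6)\rfloor$ pairs. Each of the matrices
$$\widehat A^{(l)}=\frac1{2N\lambda}\sum_{i\in I_l}(y_{2i}y_{2i-1}^T+y_{2i-1}y_{2i}^T)$$
has mean $A=\Theta G\Theta^T$.

---

**Algorithm 1** (for $a+2b>1$)

1. If $b=0$, let the columns of $W$ be the $r$ leading eigenvectors of $\widehat A^{(1)}$. If $b>0$, let $Y_o$ and $Y_e$ be the $N\times p$ matrices of odd and even observations in the first group. Let $Q$ contain the $r$ leading right singular vectors of $Y_eY_o^T$, and put $W=\sigma Y_o^TQ$.
2. Put $B_l=\widehat A^{(l)}W$ for $l=2,3$, and $\widehat P=B_2(B_3^TB_2)^{-1}B_3^T$. Set $\widehat P=0$ if the inverse does not exist.
3. Return $T=\min\|I_m-U^T\widehat PU\|$. The minimum is over $p\times m$ matrices $U$ with orthonormal columns of $L_1$ norm at most $R$.

---

For weaker factors we work with polynomials in $A$. Let $s=\lceil R^2/h\rceil$, and let $\mathbb S$ be the set of $(r+1)s$-sparse unit vectors. Put $\widehat A_0=\widetilde A_0=I_p$ and
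$$\widehat A_j=\widehat A^{(j)}\cdots\widehat A^{(1)}\quad(j\le d+1),\qquad \widetilde A_j=\widehat A^{(d+1+j)}\cdots\widehat A^{(d+2)}\quad(j\le2d+2).$$
Let $\mathcal C$ be the set of tuples $(C_0,\dots,C_{d+1})$ of $m\times m$ matrices with $C_0=I_m$ and $\|C_j\|\le K_1$. The constant $K_1=K_1(r,K)$ comes from Lemma 2.

---

**Algorithm 2** (for $a+2b\le1$)

1. Select a set $\mathcal U$ of candidates among the $s$-sparse vectors of norm at most one.
   - (i) If $h^3\ge R^2\sigma^2/\lambda$, keep each $u$ such that $(u^Tv)^2\le4Kv^T\widehat A^{(1)}v+p^\varepsilon h$ for all $v\in\mathbb S$.
   - (ii) Otherwise, consider all $p\times m$ matrices $U$ with such vectors as columns. Keep the columns of $U$ if, for some tuple in $\mathcal C$, $\|v^T\sum_{j=0}^{d+1}\widehat A_jUC_j\|^2\le p^\varepsilon h$ for all $v\in\mathbb S$.
2. If the span of $\mathcal U$ has dimension at most $r$, call it $\mathcal W$. Otherwise let $\mathcal W$ be spanned by $r$ elements of $\mathcal U$ that generate the largest $r$-dimensional volume.
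3. Return
$$T=\min\Big\|\sum_{i,j=0}^{d+1}C_i^TU^T\widetilde A_{i+j}UC_j\Big\|.$$
The minimum is over $\mathcal C$ and over $p\times m$ matrices $U$ with orthonormal columns in $\mathcal W$. Set $T=\infty$ if $\dim\mathcal W<m$.

---

## 3. Asymptotic theory

For $0<\delta<\delta'<1/2$, define the smallest sum of error probabilities
$$\mathcal E_p(\delta,\delta')=\inf_\psi\Big\{\sup_{\mathcal P:\,\delta_m\le\delta}\Pr(\psi=1)+\sup_{\mathcal P:\,\delta_m\ge\delta'}\Pr(\psi=0)\Big\},$$
where the infimum is over all tests.

**Theorem 1.** *Let $1\le m\le r$ and $0<\delta<\delta'<1/2$.*

*(i) If $\delta'>\Phi(\delta)$, then $\mathcal E_p(\delta,\delta')\to0$. The test of Section 2.3 with $\varepsilon=\{\delta'-\Phi(\delta)\}/2$ achieves this.*

*(ii) If $\delta'<\Phi(\delta)$, then $\mathcal E_p(\delta,\delta')\to1$. This remains true if the factors are stationary Gaussian VAR(1) processes, the noise is $N(0,I_p)$, and the null hypothesis is narrowed to $\delta_*<\delta_m\le\delta$ for any $\delta_*<\delta$. If $\delta>b/2$, one may also require every series to have bounded variance.*

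Inverting the tests gives a confidence interval and the exact minimax error.

**Theorem 2.** *There are an estimator $\widehat\delta$ and a sequence $e_p\to0$ such that*
$$\inf_{\mathcal P}\Pr\{\widehat\delta\le\delta_m\le\Phi(\widehat\delta)+e_p\}\to1.$$
*Moreover, for every $0\le\delta_*<1/2$,*
$$\lim_{p\to\infty}\ \inf_{\widetilde\delta}\ \sup_{\mathcal P:\,\delta_m\ge\delta_*}E|\widetilde\delta-\delta_m|=\frac{\Phi(\delta_*)-\delta_*}{2},$$
*where the infimum is over all estimators.*

**Corollary 1.** *(i) For $0\le\delta_*<1/2$, the index $\delta_m$ can be estimated consistently, uniformly over $\delta_m\ge\delta_*$, if and only if $\delta_*\ge1-(a+b)/2$.*

*(ii) For $0<\delta<1/2$, there is a $\delta'\in(\delta,1/2)$ with $\mathcal E_p(\delta,\delta')\to0$ if and only if*
$$2\delta<a+b\qquad\text{and}\qquad 1<2b+a\Big(1+\frac1{2d+1}\Big).$$

Table 1 evaluates (2.4) in several cases.

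Table 1: The resolution function, before truncation at $1/2$, and the limiting minimax error over $\mathcal P$.

| $a$ | $b$ | $d$ | $\Phi(\delta)$ | Error |
|---|---|---|---|---|
| 1 | 1 | any | $\delta$ | 0 |
| 0.5 | 1 | any | $\max(\delta,\ 1/8+\delta/2)$ | 0.0625 |
| 1 | 0 | any | $1/4+\delta/2$ | 0.125 |
| 0.9 | 0 | 0 | $\max(0.3,\ 0.275+\delta/2)$ | 0.15 |
| 0.9 | 0 | 1 | $\max\{0.35,\ \min(0.3+\delta/2,\ 0.35+\delta/3)\}$ | 0.175 |
| 0.9 | 0 | 2 | $\max(0.4,\ 0.35+\delta/3)$ | 0.2 |
| 0.9 | 0 | $\ge4$ | $1/2$ | 0.25 |

**Remark 1.** *(i) In the one-spike Gaussian model, the minimax squared error for the loading under $\|\theta\|_1\le R$ is $\min(R\sigma,p\sigma^2,1)$ up to logarithms, see Birnbaum et al. (2013). The condition in Corollary 1(i) reads $R\sigma\gtrsim p\sigma^2$. So the index is estimable only where the constraint brings no polynomial gain.*

*(ii) With $n\asymp p$ and bounded factor variances, every estimator of the index, including that of WDZ, has worst-case error at least $1/8-o(1)$. The accuracy seen in their simulations, where the loadings have exact zeros, cannot hold uniformly. In the last row of Table 1, the constant guess $1/4$ is asymptotically minimax.*

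*(iii) The absolute loadings on a standardized factor sum to about $p^\alpha$, where $\alpha=b/2+\delta$ is the strength of Chudik et al. (2011). The threshold in Corollary 1(i) is $\alpha=1-a/2$. For $n\asymp p$ it equals $1/2$, the value familiar from Bailey et al. (2016, 2021). It is higher for shorter samples and lower for longer ones.*

## 4. Conclusions and discussions

Even asymptotically, a sparse index is in general determined only up to an interval $[\widehat\delta,\Phi(\widehat\delta)]$. Theorems 1 and 2 identify this interval and show that it cannot be uniformly shortened. A consistent point estimate outside the range of Corollary 1(i) requires further assumptions, such as a gap between zero and nonzero loadings.

Our upper bounds assume that $r$, $b$ and $K$ are known, that the factors are positively autocorrelated and of comparable strength, and that the noise is sub-Gaussian and exogenous. WDZ allow heavier noise tails, unequal strengths and correlation between factors and past noise. Our lower bounds persist in any class containing the models of Theorem 1(ii), but need not be sharp there. The results concern exponents and leave the boundary case $\delta'=\Phi(\delta)$ open. Algorithm 2 searches over supports, and we make no claim about polynomial-time procedures.

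## Supplementary Materials

### S1. Lemmas for the upper bound

We use Bernstein's inequality and two other standard facts from Vershynin (2018). A sub-Gaussian vector of scale $v$ in $\mathbb R^k$ has norm at most $Cv\sqrt{k+t}$ with probability at least $1-e^{-t}$. The supremum of a bilinear form over two unit spheres is at most twice its maximum over $1/4$-nets, and such a net in $\mathbb R^k$ needs at most $9^k$ points.

Write $\widehat A^{(l)}=\Theta G_l\Theta^T+\Xi_l$, with $\Xi_l=\Theta F_l^T+F_l\Theta^T+\Psi_l$. Here $G_l$ and $\Psi_l$ are defined like $\widehat A^{(l)}$, with $x_t$ and $\epsilon_t$ respectively in place of $y_t$, and
$$F_l=\frac1{2N\lambda}\sum_{i\in I_l}(\epsilon_{2i}x_{2i-1}^T+\epsilon_{2i-1}x_{2i}^T).$$

By Condition 1 and Chebyshev's inequality, w.h.p. $\sum_t\|x_t\|^2\le Cn\lambda$ and $\max_l\|G_l-G\|\le n^{-1/2}\log p$. In S1 and S2 we condition on the factors and assume these bounds. The groups are then independent. For fixed unit vectors $u,v$ and $t\ge1$, with probability at least $1-Ce^{-t}$,
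$$\|F_l^Tv\|\le C\sigma\sqrt t,\qquad |u^T\Psi_lv|\le C\lambda^{-1}\big(\sqrt{t/n}+t/n\big). \tag{S.1}$$

**Lemma 1.** *Suppose that $\kappa\ge1$ and $(r+1)s\le p$.*

*(i) There is a $\tau\prec s\sigma^2+(s\sigma^2/\lambda)^{1/2}$ such that $|v^T(\widehat A^{(1)}-A)v|\le\frac12v^TAv+\tau$ for all $v\in\mathbb S$.*

*(ii) If $s\le2n$ and $j\le d+1$, then $\sup_{u,v\in\mathbb S}|u^T(\widehat A_j-A^j)v|\prec\kappa^{d/2}(n^{-1/2}+\sigma\sqrt s)$.*

*(iii) If $j\le2d+2$, then $\sup|u^T(\widetilde A_j-A^j)v|\prec\kappa^{d+1/2}n^{-1/2}=\sqrt p\,\sigma^2\kappa^d$, where the supremum is over unit vectors $u,v\in\mathcal W$.*

*Proof.* (i) Apply (S.1) with $t=Cs\log p$ to nets on all supports. Uniformly over $v\in\mathbb S$, this gives $\|F_1^Tv\|\prec\sigma\sqrt s$ and $|v^T\Psi_1v|\prec(s\sigma^2/\lambda)^{1/2}+s\sigma^2$. The claim follows from $v^TAv\ge\|Pv\|^2/K$, from $\|G_1-G\|\le1/(4K)$, and from
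$$2\|Pv\|\,\|F_1^Tv\|\le\|Pv\|^2/(4K)+4K\|F_1^Tv\|^2.$$

(ii) Define $\|v\|_*=\|Pv\|+\|v\|/\sqrt\lambda$. For fixed $u,v$, with probability at least $1-Ce^{-t}$,
$$|u^T\Xi_lv|\le C(1+t/n)\sqrt{t/n}\,\|u\|_*\|v\|_*,\qquad \|\widehat A^{(l)}v\|_*\le C(1+t/n)\sqrt\kappa\,\|v\|_*. \tag{S.2}$$
The first bound follows from (S.1). For the second, let $w=(y_{2i-1}^Tv)_{i\in I_l}$, so that $\|w\|\le C\sqrt{(n+t)\lambda}\,\|v\|_*$. Given $w$, the vector $\sum_iw_i\epsilon_{2i}$ is sub-Gaussian of scale $C\|w\|$. Hence
$$\Big\|\sum_iw_iy_{2i}\Big\|_*\le C\|w\|\Big(\sqrt{n\lambda}+\sqrt t+\sqrt{(p+t)/\lambda}\Big)\le C\|w\|\sqrt{(n+t)\lambda\kappa}.$$
The same holds with odd and even times exchanged, which proves (S.2).

Put $A^{(l)}=\Theta G_l\Theta^T$ and, for $j\ge1$,
$$D_j=\widehat A_j-A^{(j)}\cdots A^{(1)}=\sum_{l=1}^jA^{(j)}\cdots A^{(l+1)}\,\Xi_l\,\widehat A_{l-1}.$$
Each $A^{(l)}$ is a bounded operator for the norm $\|\cdot\|_*$, and $\Xi_l$ is independent of $\widehat A_{l-1}$. Repeated use of (S.2) shows that, with probability at least $1-Ce^{-t}$,
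$$|u^TD_jv|\le C(1+t/n)^j\kappa^{(j-1)/2}\sqrt{t/n}\,\|u\|_*\|v\|_*. \tag{S.3}$$

Now decompose
$$u^TD_jv=(Pu)^TD_jPv+(u-Pu)^TD_jv+(Pu)^TD_j(v-Pv).$$
For the first term, use a net in $\mathcal M$ and $t=\log p$. Its supremum is $\prec\kappa^{(j-1)/2}n^{-1/2}$. For the other two, use nets on all pairs of supports and $t=Cs\log p$. Since $\|u-Pu\|_*\le\lambda^{-1/2}$ and $s\le2n$, their suprema are $\prec\kappa^{(j-1)/2}\sigma\sqrt s$. Finally, $\|A^{(j)}\cdots A^{(1)}-A^j\|\prec n^{-1/2}$.

(iii) The space $\mathcal W$ has dimension at most $r$ and is independent of the groups used in $\widetilde A_j$. Apply (S.3) for those groups to a net in $\mathcal W$, with $t=\log p$. ∎

**Lemma 2.** *There is a constant $K_1=K_1(r,K)$ with the following property. For every $p\times m$ matrix $\Theta_0$ with orthonormal columns in $\mathcal M$, some tuple in $\mathcal C$ satisfies $\sum_{j=0}^{d+1}A^j\Theta_0C_j=0$.*

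*Proof.* Let $H$ be the inverse of $A$ on $\mathcal M$, and let $\Pi=P-\Theta_0\Theta_0^T$. The operator $\Pi H$ maps the $d$-dimensional range of $\Pi$ into itself. By the Cayley–Hamilton theorem, $\chi(\Pi H)\Pi H\Theta_0=0$ for a monic polynomial $\chi$ of degree $d$ with bounded coefficients.

If the columns of $X$ lie in $\mathcal M$, then $\Pi HX=HX-\Theta_0(\Theta_0^THX)$. By induction,
$$(\Pi H)^j\Theta_0=H^j\Theta_0+\sum_{i<j}H^i\Theta_0C_{ij}$$
with bounded matrices $C_{ij}$. Therefore $H^{d+1}\Theta_0+\sum_{i\le d}H^i\Theta_0C_i'=0$ with bounded $C_i'$. Multiply by $A^{d+1}$. ∎

**Lemma 3.** *Suppose that $|u^Tv|\le g$ for all $u\in\mathcal U$ and all $v\in\mathbb S$ orthogonal to $\mathcal M$. Then every $u\in\mathcal U$ lies within distance $(r+1)g$ of $\mathcal W$.*

*Proof.* This is the classical maximal volume argument. Let $u_1,\dots,u_r$ be the vectors chosen in Step 2, and let $u_{r+1}\in\mathcal U\setminus\mathcal W$. The span of these $r+1$ vectors contains some $v\in\mathbb S$ orthogonal to $\mathcal M$. Let $\ell_i$ be the distance from $u_i$ to the span of the others. Maximality of the volume gives $\ell_i\ge\ell_{r+1}$. The dual basis vectors have norms $1/\ell_i$, so
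$$1=\|v\|\le\sum_i|u_i^Tv|/\ell_i\le(r+1)g/\ell_{r+1}.\qquad∎$$

**Lemma 4.** *Let $U^TU=I_m$, and suppose that every unit vector in the range of $U$ has $L_1$ norm at most $L$. Then $R_m^2\le4L^2+4p\|(I-P)U\|^2$.*

*Proof.* Put $e=\|(I-P)U\|$. If $e^2>1/2$, use $R_m^2\le p$. Otherwise the range of $PU$ has dimension $m$. Each unit vector $u$ in the range of $U$ then satisfies $\|Pu\|^2\ge1/2$ and $\|Pu\|_1\le L+e\sqrt p$. Apply (2.2). ∎

### S2. Proof of Theorem 1(i)

Since $\Phi(\delta)<\delta'<1/2$, we have $R^2+ph\asymp p^{2\Phi(\delta)}$. Hence, for large $p$,
$$p^{2\delta'}\ge p^{3\varepsilon}(R^2+ph),\qquad\text{and}\qquad p^{3\varepsilon}h\to0. \tag{S.4}$$
Under the null hypothesis, let $\Theta_0$ have $m$ orthonormal columns in $\mathcal M$, each of $L_1$ norm at most $R$. Under the alternative, Lemma 4 and (S.4) give
$$\|(I-P)U\|^2\ge p^{3\varepsilon}h/8 \tag{S.5}$$
for every $U$ as in Lemma 4 with $L^2\le C(R^2+ph)$.

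**The case $a+2b>1$.** Here $\kappa\to0$. We first show that w.h.p.
$$\text{the singular values of }\Theta^TW\text{ lie in }[c,C],\qquad \|W\|\le C\sqrt\lambda. \tag{S.6}$$

If $b=0$, then $p/n\to0$. Applying (S.1) with $t=Cp$ gives $\|\widehat A^{(1)}-A\|\to0$, and (S.6) follows.

If $b>0$, write $Y_o=X_o\Theta^T+E_o$ and $Y_e=X_e\Theta^T+E_e$. Condition 1 implies $\Sigma_x(0)\succeq\lambda I_r/K$, so w.h.p. all singular values of $X_o$ and $X_e$ are of order $\sqrt{n\lambda}$. Net arguments give, w.h.p.,
$$\|E_o\Theta\|+\|E_e\Theta\|\le C\sqrt n,\qquad \|E_o\|\le C\sqrt{n+p},\qquad \|E_eE_o^T\|\le C\sqrt n\,\|E_o\|,$$
the last conditionally on $E_o$. Thus $\|Y_eY_o^T-X_eX_o^T\|=o(n\lambda)$, while $X_eX_o^T$ has $r$ singular values of order $n\lambda$. By Wedin's perturbation theorem, the angle between the ranges of $Q$ and $X_o$ tends to zero. Now $\Theta^TW=\sigma X_o^TQ+O(\lambda^{-1/2})$ and $\|W\|\le C(1+\sigma\sqrt p)\le C\sqrt\lambda$. This proves (S.6).

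For $l=2,3$ we have $B_l=\Theta H_l+E_l$, where
$$H_l=G_l\Theta^TW+F_l^TW,\qquad E_l=F_l\Theta^TW+\Psi_lW.$$
Condition on $W$. By (S.1) and (S.6), $\|F_l^TW\|\prec n^{-1/2}$, so $\|H_l^{-1}\|\le C$ w.h.p. Also, for fixed $v$, $\|v^TE_l\|\le C\sigma\|v\|\sqrt{\log p}$ with probability at least $1-p^{-2}$. Apply this to the coordinate vectors, to the columns of $\Theta$, and, for $l=3$, to the columns of $E_2$. We obtain
$$\max_{i,j}|(E_l)_{ij}|\prec\sigma,\qquad \|\Theta^TE_l\|\prec\sigma,\qquad \|E_3^TE_2\|\prec\sqrt p\,\sigma^2.$$

Put $\Theta_l=\Theta+E_lH_l^{-1}$. Then $\widehat P=\Theta_2(\Theta_3^T\Theta_2)^{-1}\Theta_3^T$ and $\|\Theta_3^T\Theta_2-I_r\|\prec h$. Uniformly over the matrices $U$ in Step 3, $\|U^T(\Theta_l-\Theta)\|\prec R\sigma\le h$. Hence
$$\Big|T-\min_U\|(I-P)U\|^2\Big|\prec h.$$
The minimum is zero under the null hypothesis and satisfies (S.5) under the alternative. Both error probabilities therefore tend to zero.

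**The case $a+2b\le1$.** Here $\kappa\ge1$ and $p\sigma^2\ge1$. From $s\le2R^2/h$ and $h\ge R\sigma$ we get
$$s\sigma^2\le2h,\qquad s\le2ph. \tag{S.7}$$
By Lemma 1(iii), $|T-T_0|\prec h$ whenever $\dim\mathcal W\ge m$, where
$$T_0=\min\Big\|\sum_{j=0}^{d+1}A^jUC_j\Big\|^2$$
and the minimum is over the same set as in Step 3.

Consider the alternative. The test rejects if $\dim\mathcal W<m$. Otherwise, $(I-P)\sum_jA^jUC_j=(I-P)U$, and unit vectors in $\mathcal W$ have $L_1$ norm at most $\sqrt{rs}$. So (S.5) and (S.7) give $T_0\ge p^{3\varepsilon}h/8$, and the test rejects w.h.p.

Consider the null hypothesis. Form $U_0$ by keeping the $s$ entries of largest modulus in each column of $\Theta_0$. Each column changes by at most $R/\sqrt s\le\sqrt h$. We claim that w.h.p.
$$\mathcal U\text{ contains the columns of }U_0,\quad\text{and Lemma 3 applies with }g^2=Cp^\varepsilon h. \tag{S.8}$$

In Step 1(i), $s\sigma^2/\lambda\le2h^2$, so $\tau\prec h$ in Lemma 1(i). For a column $u$ of $U_0$ and $v\in\mathbb S$,
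$$(u^Tv)^2\le2\|Pv\|^2+2h\le2Kv^TAv+2h\le4Kv^T\widehat A^{(1)}v+4K\tau+2h.$$
Thus $u\in\mathcal U$. If $v\in\mathbb S$ is orthogonal to $\mathcal M$, then $v^T\widehat A^{(1)}v\le\tau$. This gives the second half of (S.8).

In Step 1(ii), the definition (2.3) forces $h\ge R\sigma\kappa^{d/2}$, so $s\sigma^2\kappa^d\le2h$. Moreover $(R\sigma)^3\le h^3<R^2\sigma^2/\lambda$, which gives $s\le2R/\sigma<2n$. Since also $\kappa^d/n\le h$, the bound in Lemma 1(ii) is $\prec\sqrt h$. Hence $U_0$ satisfies the constraint with the tuple from Lemma 2. If $v$ is orthogonal to $\mathcal M$, then $v^T\sum_jA^jUC_j=v^TU$. This again gives the second half of (S.8).

By (S.8), the columns of $\Theta_0$ lie within $C(p^\varepsilon h)^{1/2}=o(1)$ of $\mathcal W$. Project them onto $\mathcal W$ and take the polar factor. The result is a matrix $U$ with orthonormal columns in $\mathcal W$ and $\|U-\Theta_0\|^2\le Cp^\varepsilon h$. Lemma 2 gives $T_0\le Cp^\varepsilon h$, so the test accepts w.h.p. ∎

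### S3. Lemmas for the lower bound

Put $q=\lfloor p/3\rfloor$ and $k=d+1$. Let $\Gamma=(2^{-|t-t'|})_{t,t'\le n}$, whose eigenvalues lie in $[1/3,3]$. For $Z\in\mathbb R^{n\times q}$, write
$$\Delta=ZZ^T/q-I_n,\qquad \lambda\Gamma^{1/2}\Delta\Gamma^{1/2}=O\,\mathrm{diag}(z_1,\dots,z_n)\,O^T,$$
with $O$ orthogonal and the $z_i$ ordered. For a large constant $C_*$, let $\mathcal Z=\{Z:\|\Delta\|\le C_*\sqrt{n/q}\}$. On $\mathcal Z$ we have $|z_i|\le C\kappa^{-1/2}$.

Let $\mathcal V$ be the set of matrices $V\in\mathbb R^{q\times k}$ such that
$$\lambda\|V^TV-I_k\|\le\kappa^{-1/4},\qquad \lambda\max_{i,j}V_{ij}^2\le1,\qquad \|Vw\|_1\ge\tfrac12\sqrt q\,\|w\|\ \text{ for all }w\in\mathbb R^k.$$

The next lemma describes what a block of series with weak dense loadings reveals about the factors.

**Lemma 5.** *Suppose that $\kappa\to\infty$ and $0\preceq J\preceq5I_k$. There are a prior for $V$ on $\mathcal V$ and, for each $V$, a stationary Gaussian VAR(1) process with path $X\in\mathbb R^{n\times k}$, such that the following holds.*

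*(i) The lag zero and lag one covariances of the process are $I_k+o(1)$ and $I_k/2+o(1)$, uniformly in $V$.*

*(ii) Let $Z=\sqrt\lambda XJ^{1/2}V^T+Z_0$, where $Z_0$ is an independent standard Gaussian matrix. The law of $(X,Z)$ is within $o(1)$ in total variation of the following law $\mathbb Q_J$. The matrix $Z$ is standard Gaussian conditioned on $\mathcal Z$. Given $Z$, we have $X=\Gamma^{1/2}O\widetilde X$, where the rows of $\widetilde X$ are independent $N\{0,(I_k-z_iJ)^{-1}\}$.*

*Proof.* Consider the function of $(X,V,Z)$ given by
$$\exp\Big\{-\tfrac12\|Z\|_F^2+\sqrt\lambda\,\mathrm{tr}(J^{1/2}X^TZV)-\tfrac12\mathrm{tr}(X^T\Gamma^{-1}X)-\tfrac\lambda2\|XJ^{1/2}\|_F^2-\tfrac q2\|V\|_F^2\Big\}.$$
Let $\mathbb P_1$ and $\mathbb P_2$ be the probability measures with densities proportional to this function on $\{V\in\mathcal V\}$ and on $\{Z\in\mathcal Z\}$, respectively. The calculations below show that both can be normalized.

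*Step 1.* Under $\mathbb P_1$, complete the square in $Z$. This gives $Z=\sqrt\lambda XJ^{1/2}V^T+Z_0$, with $Z_0$ standard Gaussian and independent of $(X,V)$. Given $V$, the density of $X$ is proportional to
$$\exp\{-\tfrac12\mathrm{tr}(X^T\Gamma^{-1}X)-\tfrac12\mathrm{tr}(XD_VX^T)\},\qquad D_V=\lambda J^{1/2}(I_k-V^TV)J^{1/2}, \tag{S.9}$$
and $\|D_V\|\le5\kappa^{-1/4}$. W.h.p., $\|X\|+\|Z_0V\|\le C\sqrt n$ and $\|Z_0Z_0^T-qI_n\|\le C\sqrt{nq}$. Since $n\lambda=o(\sqrt{nq})$, we conclude that $\mathbb P_1(Z\in\mathcal Z)\to1$.

*Step 2.* Under $\mathbb P_2$, complete the square in $V$. This gives $V=M+V_0$, where $M=\sqrt\lambda Z^TXJ^{1/2}/q$ and $V_0$ has independent $N(0,1/q)$ entries, independent of $(X,Z)$. Given $Z$, the density of $X$ is proportional to
$$\exp\{-\tfrac12\mathrm{tr}(X^T\Gamma^{-1}X)+\tfrac\lambda2\mathrm{tr}(JX^T\Delta X)\}.$$
This is the conditional law under $\mathbb Q_J$. Therefore $\lambda\|M\|^2=O_P(\kappa^{-1})$, and
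$$\lambda\|V^TV-I_k\|\le\lambda\|M\|^2+O_P(\lambda q^{-1/2})=O_P(\kappa^{-1/2}).$$
Also $\lambda\max_{i,j}(V_0)_{ij}^2=O_P(\lambda q^{-1}\log p)=o_P(1)$. By the uniform law of large numbers, $\|V_0w\|_1/\sqrt q\to\sqrt{2/\pi}$ uniformly over unit vectors $w$, while $\|Mw\|_1\le\sqrt q\|M\|$. Thus $\mathbb P_2(V\in\mathcal V)\to1$.

The conditional laws $\mathbb P_1(\cdot\mid Z\in\mathcal Z)$ and $\mathbb P_2(\cdot\mid V\in\mathcal V)$ coincide. Hence the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ tends to zero.

*Step 3.* Relative to the standard Gaussian law, the density of $Z$ under $\mathbb P_2$ is proportional to $e^{H(Z)}$ on $\mathcal Z$, where $H(Z)=-\frac12\sum_i\log\det(I_k-z_iJ)$. For $Z,Z'\in\mathcal Z$, the Hoffman–Wielandt inequality gives
$$|H(Z)-H(Z')|\le C\sum_i|z_i-z_i'|\le C\lambda\sqrt n\,\|\Delta-\Delta'\|_F\le C\kappa^{-1/2}\|Z-Z'\|_F.$$
Extend $H$ to all matrices with the same Lipschitz constant. Under the standard Gaussian law, concentration gives $E|e^{H-EH}-1|\to0$, and $\mathcal Z$ has probability tending to one. So the law of $(X,Z)$ under $\mathbb P_2$ is within $o(1)$ of $\mathbb Q_J$.

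*Step 4.* It remains to make (S.9) stationary. Rotate the columns of $X$ so that $D_V$ becomes diagonal. The columns are then independent, with precision matrices $\Gamma^{-1}+eI_n$, where $e=O(\kappa^{-1/4})$ is the corresponding eigenvalue. Such a matrix is tridiagonal. Its off-diagonal entries are $-2/3$, its interior diagonal entries are $5/3+e$, and its first and last diagonal entries are $4/3+e$.

Let $\varphi=1/2+O(e)$ solve $\varphi+1/\varphi=(5+3e)/2$. The stationary AR(1) process with coefficient $\varphi$ and innovation variance $3\varphi/2$ has the same precision matrix, except for changes of $O(e)$ in the first and last diagonal entries. The Kullback–Leibler divergence between the two laws is $O(e^2)$. Make this replacement in each column, rotate back, and draw $V$ from its marginal law under $\mathbb P_1$. ∎

The last lemma shows that a sparse and a spread-out block of loadings look alike when their factor is poorly known.

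**Lemma 6.** *Fix $\varepsilon>0$ and let $p^\varepsilon\le s\le q/2$. There are laws $\nu_0,\nu_1$ on $[-1,1]$ such that the following holds for i.i.d. draws $\zeta_1,\dots,\zeta_q$.*

*(i) W.h.p., $\sum_j\zeta_j^2\le2s$ under both laws, $\sum_j|\zeta_j|\le2s$ under $\nu_0$, and $\sum_j|\zeta_j|\ge c\sqrt{qs}$ under $\nu_1$.*

*(ii) Let $\xi,g_1,\dots,g_q$ be independent $N(0,I_n)$ vectors, independent of the $\zeta_j$. Put $f=\mu+B\xi$ and $w_j=\omega\zeta_jf+g_j$, where $\mu$, $B$ and $\omega$ are nonrandom, $\|\mu\|^2\le Cn$ and $\|B\|\le C$. Suppose that $\omega^2\|\mu\|^2\le p^{-\varepsilon}$, and that either $B=0$ or $ns\omega^4\le p^{-2\varepsilon}$. Then the total variation distance between the two laws of $(w_1,\dots,w_q)$ tends to zero, uniformly in $\mu$, $B$ and $\omega$.*

*Proof.* Put $\pi_0=s/q$, fix an integer $L\ge\max(2,2/\varepsilon)$, and let $v=c_L\sqrt{\pi_0}$ for a small constant $c_L$.

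Let $\nu_1$ have mass $(1-\pi_0)/2$ at each of $\pm v$, together with density $\pi_0/2$ on $[-1,1]$. Let $\nu_0$ have mass $1-\pi_0$ at zero, together with density $\pi_0\{1/2+\chi(x)\}$ on $[-1,1]$. Here $\chi$ is the polynomial of degree at most $L$ that makes the moments of orders $0,\dots,L$ agree.

The required moments of $\chi$ are $(1-\pi_0)v^l/\pi_0\le c_L^2$ for even $l\ge2$, and zero otherwise. Since $\chi$ depends linearly on these moments, $|\chi|\le1/2$ on $[-1,1]$ when $c_L$ is small. Both laws have second moment at most $\pi_0$, and (i) follows from Chernoff's bound.

For (ii), we use Lindeberg's method and change the law of one $\zeta_j$ at a time. It suffices to show that each change costs $o(1/p)$ in total variation.

Let $\phi$ denote the $N(0,I_n)$ law, and let $\Delta_l$ be the difference of the $l$-th moments of $\nu_0$ and $\nu_1$. Suppose that $f$ is drawn from a compactly supported measure $\rho$ of mass at most one. Then the two densities of $w_j$ relative to $\phi$ have squared $L_2(\phi)$ distance
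$$\sum_{l>L}\frac{\omega^{2l}\Delta_l^2}{l!}\iint(f^Tf')^l\,d\rho\,d\rho\ \le\ 4\sum_{l>L}\frac{\omega^{2l}}{l!}\Big\|\int f^{\otimes l}d\rho\Big\|_F^2. \tag{S.10}$$
If $B=0$, this is $O(p^{-\varepsilon(L+1)})=o(p^{-2})$, which proves the claim in that case.

Suppose that $B\ne0$. Let $\mathcal Y$ consist of the vectors $w_i$ with $i\ne j$, and let $\psi$ be the conditional density of $\xi$ given $\mathcal Y$, relative to $\phi$. Write $\ell$ for densities of $\mathcal Y$, and $\ell_0$ for its density under pure noise. Then
$$\psi(\xi)=\frac{\ell(\mathcal Y\mid\xi)}{\ell(\mathcal Y\mid\xi,\zeta)}\cdot\frac{\ell(\mathcal Y\mid\xi,\zeta)}{\ell_0(\mathcal Y)}\cdot\frac{\ell_0(\mathcal Y)}{\ell(\mathcal Y)}.$$
The first and third ratios have mean one, so each exceeds $p^3$ with probability at most $p^{-3}$. Given $(\xi,\zeta)$, the logarithm of the second ratio is $N(D/2,D)$, where $D=\omega^2\|f\|^2\sum_{i\ne j}\zeta_i^2$. Outside an event of probability $e^{-cn}+e^{-cs}$, we have $\|\xi\|^2\le2n$ and $D\le Cns\omega^2$.

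Put $\tau=C(ns\omega^2+\log p)$ with $C$ large, and
$$\widetilde\psi=\psi\,1\{\psi\le e^\tau,\ \|\xi\|^2\le2n\}.$$
The expected mass lost by this truncation is $O(p^{-3})$. We may therefore condition on $\mathcal Y$ and apply (S.10) to the measure induced by $\widetilde\psi\,d\phi$.

The vector $f$ is the image of $\bar\xi=(\|\mu\|,\xi)$ under a linear map of norm at most $C$. Hence
$$\Big\|\int f^{\otimes l}\,\widetilde\psi\,d\phi\Big\|_F\le C^l\Big\|\int\bar\xi^{\otimes l}\,\widetilde\psi\,d\phi\Big\|_F.$$
Put $t=p^\varepsilon\omega^2$. All terms in (S.10) are nonnegative, so their sum is at most
$$Cp^{-\varepsilon(L+1)}\,e^{t\|\mu\|^2}\iint e^{t\xi^T\xi'}\,\widetilde\psi(\xi)\widetilde\psi(\xi')\,d\phi\,d\phi. \tag{S.11}$$

Choose $\varrho\in(0,t]$ with $\varrho/(1-\varrho^2)=t$. Relative to $\phi\otimes\phi$, a standard Gaussian pair with correlation $\varrho$ has density
$$M_\varrho(\xi,\xi')=(1-\varrho^2)^{-n/2}\exp\{t\xi^T\xi'-t\varrho(\|\xi\|^2+\|\xi'\|^2)/2\}.$$
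So $e^{t\xi^T\xi'}\le e^{2nt^2}M_\varrho$ wherever the integrand in (S.11) is nonzero. The hypercontractive inequality of Nelson (1973) states that $\iint M_\varrho\,g(\xi)g(\xi')\,d\phi\,d\phi\le\|g\|_{L_{1+\varrho}(\phi)}^2$ for every $g\ge0$. Since $\int\widetilde\psi^{1+\varrho}d\phi\le e^{\varrho\tau}$, the double integral in (S.11) is at most $\exp(2nt^2+2t\tau)$.

The assumptions give $t\|\mu\|^2\le1$, $nt^2\le1/s$ and $t\tau\to0$. Hence (S.11) is $o(p^{-2})$, as required. ∎

### S4. Proof of Theorem 1(ii)

The inequalities $\delta<\delta'<\Phi(\delta)$ imply $2\delta'-1<\min\{0,\Lambda(\delta)\}$. By continuity, we can choose $\delta_0\in(0,\delta)$, as close to $\delta$ as we wish, and $\gamma$ such that
$$2\delta'-1<\gamma<\min\{0,\Lambda(\delta_0)\}.$$
Put $R=p^{\delta_0}$ and $\eta=p^\gamma$.

We construct two priors whose mixture laws for the data are within $o(1)$ in total variation. With prior probability tending to one, the model will lie in $\mathcal P$, with $R_m\asymp R$ under the first prior and $R_m\ge c\sqrt{p\eta}$ under the second. Conditioning the priors on these events then proves the theorem.

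**The models.** Use three blocks of $q$ coordinates and $N(0,I_p)$ noise. In the first block, let $u_1,\dots,u_m$ be unit vectors that are constant on disjoint supports of size $\lceil R^2\rceil$. Let $\beta$ be supported in the second block, with $\|\beta\|\le1$. Unless stated otherwise, the factor paths are independent $N(0,\Gamma)$ vectors. All loadings below are multiplied by $\sqrt\lambda$.

The first $m-1$ loadings are $u_1,\dots,u_{m-1}$. The remaining $k=d+1$ are chosen in one of two ways.

- *Design A.* They are $u_m+\beta$ and $d$ fixed unit vectors that are constant on disjoint supports of size $\lfloor q/r\rfloor$ in the third block.
- *Design B.* They are the columns of $u_me_1^T+\beta e_k^T+VJ^{1/2}$, where $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. The matrix $V$ is placed in the third block. Both $V$ and the factor path $X$ are as in Lemma 5, independently of $\beta$.

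Define the tridiagonal matrix $J_0$ by $w^TJ_0w=\sum_{i<k}(w_i-w_{i+1})^2$, and put $J_1=J_0+\eta e_ke_k^T$. In Design B, $J$ is $J_0$ or $J_1$. Note that
$$J_0+e_1e_1^T\succeq cI_k,\qquad J_0+e_ke_k^T\succeq cI_k,\qquad J_1\succeq c\eta I_k. \tag{S.12}$$
The singular values of the unscaled loading matrix are thus bounded above and below by constants depending only on $r$. After orthonormalization, the models belong to $\mathcal P$ for $K\ge K_0$. The variance bound in Condition 1 holds because the factors are Gaussian with geometrically decaying covariances.

Every $m$-dimensional subspace of $\mathcal M$ contains a nonzero vector in the span of the last $k$ loadings. In Design B, their combination with coefficient vector $w$ has $L_1$ norm at least
$$R|w_1|+\|\beta\|_1|w_k|+\tfrac12\sqrt q\,\|J^{1/2}w\|.$$
If $J=J_0$, the choice $w=(1,\dots,1)^T$ shows that $u_m+\beta\in\mathcal M$. Together with (S.12), and by disjointness of supports in Design A, this gives
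$$R_m\asymp R+\|\beta\|_1\quad\text{in Design A, and in Design B with }J=J_0, \tag{S.13}$$
$$R_m\ge c\sqrt{p\eta}\quad\text{in Design B with }J=J_1. \tag{S.14}$$

**Two priors for $\beta$.** Put $s=R^2/\eta$. This is at least a positive power of $p$, and it is $o(p)$ because $p\eta>p^{2\delta'}$. Let $\beta_j=(\eta/R)\zeta_j$, where the $\zeta_j$ are drawn from $\nu_0$ or $\nu_1$ of Lemma 6, for a sufficiently small $\varepsilon$. W.h.p., $\|\beta\|^2\le2\eta$ under both laws, $\|\beta\|_1\le2R$ under $\nu_0$, and $\|\beta\|_1\ge c\sqrt{q\eta}$ under $\nu_1$. By (S.13), $R_m$ has the required size under each.

The series in the second block have the form in Lemma 6(ii), with $\omega=\sqrt\lambda\,\eta/R$. Thus
$$n\omega^2=\Big(\frac{\eta}{R\sigma}\Big)^2,\qquad ns\omega^4=\frac{\eta^3}{R^2\sigma^2/\lambda}. \tag{S.15}$$

Write $x\ll y$ if $x/y\le p^{-c}$ for some $c>0$. Since $\eta\ll h(R)$, one of the following four cases applies. In Cases 3 and 4 we have $d\ge1$ and $\kappa\to\infty$, so Lemma 5 is available.

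*Case 1: $\eta\ll R\sigma$.* Use Design A with the two priors for $\beta$, and reveal all factor paths. The path $f$ of the $m$-th factor satisfies $\|f\|^2\le2n$ w.h.p. By (S.15), Lemma 6(ii) applies with $\mu=f$ and $B=0$. The other blocks have the same conditional law under both priors.

*Case 2: $\gamma_2=0$ and $\eta\ll\sqrt p\,\sigma^2$.* Use Design A. Take $\beta=0$ under the first prior and independent uniform signs $\beta_j=\pm\sqrt{\eta/q}$ under the second. Given the factor paths, with $\|f\|^2\le2n$, the chi-squared divergence is
$$\cosh^q(\lambda\eta\|f\|^2/q)-1\le\exp(2n^2\lambda^2\eta^2/q)-1\to0.$$

*Case 3: $\gamma_2>0$ and $\eta\ll\sqrt p\,\sigma^2\kappa^d$.* Use Design B with $\beta=0$. Take $J=J_0$ under the first prior and $J=J_1$ under the second. By (S.13) and (S.14), $R_m$ has the required size under each.

Under both priors, the data are generated from $(Z,Xe_1)$ by the same random mechanism. By Lemma 5, it suffices to compare the laws of this pair under $\mathbb Q_{J_0}$ and $\mathbb Q_{J_1}$. Since $J_0$ and $J_1$ are tridiagonal, the Neumann series gives
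$$e_1^T(I_k-zJ_i)^{-1}e_k=O(|z|^d)\qquad\text{as }z\to0,\quad i=0,1. \tag{S.16}$$
The resolvent identity then yields
$$e_1^T\{(I_k-zJ_1)^{-1}-(I_k-zJ_0)^{-1}\}e_1=z\eta\;e_1^T(I_k-zJ_1)^{-1}e_k\;e_k^T(I_k-zJ_0)^{-1}e_1=O(\eta|z|^{2d+1}).$$

The law of $Z$ is the same under both measures. Given $Z$, the entries of $\widetilde Xe_1$ are independent centered Gaussians. Their variances are close to one and differ between the two measures by $O(\eta\kappa^{-d-1/2})$. The Kullback–Leibler divergence is therefore at most
$$Cn\eta^2\kappa^{-2d-1}=C\{\eta/(\sqrt p\,\sigma^2\kappa^d)\}^2\to0.$$

*Case 4: $\gamma_2>0$ and $\eta\ll\min\{R\sigma\kappa^{d/2},(R^2\sigma^2/\lambda)^{1/3}\}$.* Use Design B with $J=J_0$ and the two priors for $\beta$. By Lemma 5, we may assume that $(X,Z)$ has law $\mathbb Q_{J_0}$. Reveal $Z$ and $Xe_1$. Only the second block remains informative, and its factor path is $f=Xe_k$.

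By (S.16), the entries $\widetilde X_{ik}$ are conditionally independent Gaussians with variances at most two and means $O(\kappa^{-d/2})\widetilde X_{i1}$. Hence $f=\mu+B\xi$, with $\|B\|\le C$ and, w.h.p., $\|\mu\|^2\le Cn\kappa^{-d}$. By (S.15), both $\omega^2\|\mu\|^2$ and $ns\omega^4$ are bounded by negative powers of $p$. Lemma 6(ii) applies.

Finally, if $\delta>b/2$, choose $\delta_0\ge b/2$. In all four cases, every entry of the scaled loading matrix is then bounded, and so is the variance of every series. ∎

### S5. Proofs of Theorem 2 and Corollary 1

Fix an integer $L$, put $e=1/(2L)$, and consider the grid $e,2e,\dots,1/2$. At each grid point $\delta$ with $\Phi(\delta)+e<1/2$, run the test of Theorem 1(i) with $\delta'=\Phi(\delta)+e$. Accept all other grid points. Let $\widehat\delta+e$ be the smallest accepted point.

W.h.p., the first grid point at or above $\delta_m$ is accepted, and every accepted point $\delta$ satisfies $\delta_m\le\Phi(\delta)+e$. Since $\Phi$ is 1-Lipschitz,
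$$\widehat\delta\le\delta_m\le\Phi(\widehat\delta)+2e\qquad\text{w.h.p.}$$
Letting $L\to\infty$ slowly enough proves the first assertion of Theorem 2.

If $\delta_m\ge\delta_*$, we may replace $\widehat\delta$ by $\max(\widehat\delta,\delta_*)$. The function $\Phi(\delta)-\delta$ is nonincreasing. Hence the midpoint of the interval has risk at most $\{\Phi(\delta_*)-\delta_*\}/2+o(1)$.

Conversely, suppose that $\Phi(\delta_*)>\delta_*$, and take $\delta_*<\delta<\delta'<\Phi(\delta_*)$. The priors of S4 are supported on $\delta_*<\delta_m\le\delta$ and on $\delta_m\ge\delta'$, and their mixture laws are within $o(1)$ in total variation. The average of the two Bayes risks of any estimator is therefore at least $(\delta'-\delta)/2-o(1)$. Let $\delta\downarrow\delta_*$ and $\delta'\uparrow\Phi(\delta_*)$. This proves Theorem 2.

For Corollary 1(i), Theorem 2 shows that consistency is equivalent to $1+\Lambda(\delta_*)\le2\delta_*$. Since $\Lambda(\delta_*)\ge\delta_*-\gamma_1$, this implies $\delta_*\ge1-\gamma_1$. Conversely, $\delta_*\ge1-\gamma_1$ forces $\gamma_1>1/2$ and hence $\gamma_2=0$. Then $\Lambda(\delta_*)=\max(\delta_*-\gamma_1,\ 1/2-2\gamma_1)\le2\delta_*-1$.

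For Corollary 1(ii), Theorem 1 shows that such a $\delta'$ exists exactly when $\Lambda(\delta)<0$. The middle term of $\Lambda(\delta)$ is negative whenever $\delta<\gamma_1$. So the condition is that $\delta<\gamma_1$ and $1/2-2\gamma_1+\gamma_2<0$. The latter is equivalent to $(2d+1)(1-a-2b)<a$, which is the stated inequality. ∎
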